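# Stability regions for resistive distribution networks with communication-free charging

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the queue of electric vehicles (EVs) on a resistive distribution network of arbitrary size and topology. Arrivals are Poisson, energy demands have any distribution with finite mean, and the relative voltage drop may not exceed $\Delta\le 1/2$. The EVs do not communicate. Each follows a *droop rule*: its current is a continuous nondecreasing function of its own voltage, positive exactly when that voltage is above the limit. Voltages are assumed to settle instantly.

Under the Linearized Distflow model, every droop rule has the largest stability region that any controller can have, up to its boundary. Under the Distflow model no droop rule does, provided that some station is not adjacent to the root. However, the fraction of capacity that is lost tends to zero with the voltage drop $\beta$ that a single EV can cause, uniformly over networks, droop rules and demand distributions. For $\Delta<1/4$ it is at most $3(1-\Delta)\beta/(1-4\Delta)^2$, and the order $\beta$ cannot be improved. We also determine the exact Distflow stability region of the max-flow protocol.

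## 1 Introduction

Voltage limits restrict the rate at which a distribution network can charge EVs. Christianen et al. [6] quantified this for a resistive line of $N$ stations with equal arrival rates and exponential demands. They showed that $\alpha$-fair power allocations keep the queue stable up to a rate of order $1/N^2$, and they compared the constants under two power flow models.

These rates are attained by a controller that knows the network, observes every queue, and solves an optimization problem at each arrival and departure. We ask how much of the capacity remains when there is no such controller.

**Droop rules.** An EV can measure the voltage at its own plug and reduce its current when that voltage is low. Such rules are well known in power engineering, where they have been evaluated by simulation [11]. They need no messages, no network model and no knowledge of the traffic. It is not evident that they use the network well. An EV near the root sees a high voltage even when the far end is congested, and so it has no reason to hold back.

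**Power flow models.** The answer depends on the power flow model. We use the Distflow model and its linearization [3], with resistive lines as in [6], but on an arbitrary graph.

Under the linearized model, droop rules lose nothing (Theorem 3.1). Under Distflow they lose a positive fraction of the capacity, except in one degenerate traffic direction (Theorem 3.3). Our main result, Theorem 3.2, bounds this fraction in terms of the voltage drop caused by one EV. The bound involves neither the number of stations, nor the topology, nor the shape of the droop curves. Thus, when single EVs are small loads, communication has almost no value for stability.

**Stability conditions for EV charging.** The stability results of [6] rest on a theorem of Shneer and Stolyar [17] for utility-maximizing allocations. Fluid approximations for such allocations are developed in [2]. The two power flow models are compared by simulation in [8], and polyhedral subsets of the feasible region are constructed in [7]. Other mechanisms use max-weight scheduling [14], congestion signals [1] or a broadcast parameter [18]. All of these mechanisms exchange information. Throughput optimality from local sensing is known for wireless networks [12], but we know of no earlier result of this kind under voltage constraints.

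Borst, Jonckheere and Leskelä [4] characterize stability for monotone coupled queues with exponential demands. Their criterion is implicit, as it involves the stationary laws of partially saturated systems. We also use monotonicity, but we need no stationary law explicitly.

Carvalho et al. [5] observed in simulations that the max-flow protocol, which maximizes the instantaneous power, can congest earlier than proportional fairness. Theorem 3.4 gives the exact max-flow threshold for zero reactance. For exponential demands, this proves their observation in that setting.

**Method.** The main tool is Lemma 5.1. It says that the voltage at which EVs receive their energy is stochastically at least the steady-state voltage of the same system with one permanent EV added. It is an inequality in the spirit of the arrival theorem behind mean value analysis [16], for a system in which no product form is available. The Cauchy–Schwarz inequality behind the conic relaxation of power flow [10] then turns it into a contracting recursion in the number of permanent EVs.

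Section 2 describes the model and Section 3 states the results. Sections 4–7 contain the proofs, with two arguments deferred to the appendices.

**Notation.** Products, quotients and inequalities of vectors are coordinatewise. We write $\mathbf 1$ for the all-ones vector, $e_j$ for the $j$th unit vector, and $w^+=\max(w,0)$. For $y\in\mathbb Z_+^N$ we put $|y|=\sum_j y_j$. For a set of times, $|\cdot|$ is Lebesgue measure.

## 2 Model description

### 2.1 Queuing model of EV charging

EVs arrive at stations $j=1,\dots,N$ according to independent Poisson processes with rates $\lambda_j>0$. Their energy demands are positive, independent of the arrivals, and i.i.d. with mean 1. An EV leaves when its demand has been met.

Let $X(t)$ be the vector of the numbers of EVs present, with $X(0)=0$. The system is *stable* if the laws of $X(t)$, $t\ge0$, are tight. For exponential demands, $X$ is an irreducible Markov chain under the rules below, and stability is positive recurrence, as in [6].

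### 2.2 Distribution network model

The network is a connected graph on $\{0,1,\dots,N\}$ with root $0$. Edge $ij$ has conductance $c_{ij}>0$, and $c_{ij}=0$ for non-edges. We assume that the graph stays connected when the root is deleted; otherwise the components are independent systems.

The root voltage is $V_0=1$. The voltage constraint is
$$V_j\ge v:=1-\Delta\quad\text{for all } j,\qquad 0<\Delta\le\tfrac12 .$$

For $u\in\mathbb R^N$ put $u_0=0$ and
$$(Lu)_j=\sum_{i=0}^N c_{ij}(u_j-u_i),\qquad G=L^{-1}.$$
We use the following standard facts.

- The matrix $L$ is symmetric and positive definite, and $0<G_{ij}\le G_{jj}$. The entry $G_{jj}$ is the effective resistance between $j$ and the root.
- If $Lu=0$ outside a set $A$, then $u$ attains its maximum and minimum on $A\cup\{0\}$.
- If $\psi$ is convex with $\psi(0)=0$ and subgradient $\psi'$, then Kato's inequality holds:
$$L\psi(u)\le\psi'(u)\,Lu. \tag{2.1}$$
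It follows by summing $\psi(u_j)-\psi(u_i)\le\psi'(u_j)(u_j-u_i)$ with weights $c_{ij}$.

### 2.3 Power flow models

Let $p\ge0$ be the powers drawn at the stations. The two models are
$$\text{Distflow:}\quad \mathbf 1-V=G(p/V),\qquad\qquad \text{Linearized Distflow:}\quad \mathbf 1-V^2=2Gp .$$
On a line these are the models of [6]. The Distflow equation can be written as $p=P(V)$, where
$$P_j(V):=V_j\,(L(\mathbf 1-V))_j=\sum_{i=0}^N c_{ij}(V_iV_j-V_j^2).$$
The *capacity regions* are
$$\Lambda^D=\{\lambda>0:\lambda=P(V)\text{ for some }V>v\mathbf 1\},\qquad \Lambda^L=\{\lambda>0:2G\lambda<(1-v^2)\mathbf 1\}.$$

The next lemma is proved in Appendix A.

**Lemma 2.1.** *Let $\hat V\in[v,1]^N$ and $0<\lambda\le P(\hat V)$.*

*(a) The equation $P(V)=\lambda$ has a largest positive solution $V^\lambda$, and $V^\lambda\ge\hat V+G(P(\hat V)-\lambda)$.*

*(b) For $0<\varepsilon<1$ we have $\mathbf 1-V^{(1-\varepsilon)\lambda}\le(1-\varepsilon)(\mathbf 1-V^\lambda)$.*

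*(c) If $m:=\min_jV_j^\lambda-v>0$, then $s\lambda\in\Lambda^D$ for $0<s<1+m(1-2\Delta+m)/\Delta$.*

For a random vector $V\in[v,1]^N$, put $\hat V_j=(\mathbb EV_j^2)^{1/2}$. Then
$$P_j(\hat V)=\mathbb EP_j(V)+\sum_{i=0}^Nc_{ij}\kappa_{ij},\qquad \kappa_{ij}:=\hat V_i\hat V_j-\mathbb E[V_iV_j]=\frac{\hat V_i\hat V_j}{2}\,\mathbb E\Big(\frac{V_i}{\hat V_i}-\frac{V_j}{\hat V_j}\Big)^2\ge0. \tag{2.2}$$

**Remark 2.1.** The capacity regions describe what a central controller can achieve. Suppose that a policy respects the voltage constraint and delivers long-run mean power $\lambda$ under Distflow. Apply (2.2) to a limit point of the time-averaged laws of its voltages. Lemma 2.1(a) and (b) then show that $\lambda$ lies in the closure of $\Lambda^D$. The corresponding statement for $\Lambda^L$ follows from linearity.

Conversely, for exponential demands, an $\alpha$-fair allocation over a compact set is stable if the set contains a vector $\nu>\lambda$; see [17] and [6, Appendix B]. By Lemma 2.1(c), $\alpha$-fair allocations are therefore stable on all of $\Lambda^D$.

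### 2.4 Charging rules

A *droop rule* $g$ consists of continuous nondecreasing functions $g_j:[0,\Delta]\to[0,\infty)$ with $g_j(0)=0$ and $g_j>0$ elsewhere. Every EV at station $j$ draws the current $g_j(V_j-v)$, and hence the power $V_jg_j(V_j-v)$. It draws nothing if $V_j\le v$.

We assume that the voltages settle instantly after each arrival or departure. By Lemma 4.1 below, they are uniquely determined and satisfy the voltage constraint. Let $\mathcal S^D(g)$ and $\mathcal S^L(g)$ be the sets of stable $\lambda$ under the two models. The quantity
$$\beta:=\max_j G_{jj}\,g_j(\Delta)$$
is the largest voltage drop that one EV would cause at its full current.

The *max-flow protocol* [5] maximizes $\sum_jp_j$ over all $p\ge0$ that satisfy the voltage constraint and vanish at the empty stations. The EVs at a station share its power equally.

## 3 Main results

All results are stated for the model of Section 2, so the graph and the demand distribution are arbitrary.

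### 3.1 Stability conditions under the Linearized Distflow model

**Theorem 3.1.** *For every droop rule $g$, we have $\mathcal S^L(g)=\Lambda^L$.*

### 3.2 Stability conditions under the Distflow model

Define
$$\Lambda^M=\{\lambda>0:G\lambda<\Delta(1-\Delta)\mathbf 1\},\qquad K_\Delta=\frac{3(1-\Delta)}{(1-4\Delta)^2}.$$

**Theorem 3.2.** *Let $g$ be a droop rule.*

*(a) We have $(1-\Delta)\Lambda^D\subseteq\Lambda^M\subseteq\mathcal S^D(g)\subseteq\Lambda^D$.*

*(b) Let $\Delta<1/4$. For every $\lambda\in\Lambda^D$ and every station $j$,*
$$0\le V_j^\lambda-\lim_{t\to\infty}\mathbb EV_j(t)\le K_\Delta\Delta\beta,\qquad \lim_{t\to\infty}\mathbb E\big(V_j(t)-V^\lambda_j\big)^2\le2K_\Delta\Delta\beta .$$
*If moreover $K_\Delta\beta<1$, then*
$$(1-K_\Delta\beta)\,\Lambda^D\subseteq\mathcal S^D(g).$$

*(c) For every $\Delta\le1/2$, if $2\beta^{1/4}<1$, then $(1-2\beta^{1/4})\Lambda^D\subseteq\mathcal S^D(g)$.*

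For example, take a 10 kV network with effective resistances of at most 5 Ω, chargers of 11 kW, and $\Delta=0.05$. Then $\beta\le5.5\cdot10^{-4}$, and every droop rule attains more than $99.75\%$ of the capacity.

The next result shows that some loss is unavoidable. For a fixed traffic direction $\lambda>0$, let $s^M$, $s^g$ and $s^D$ be the suprema of the $s$ for which $s\lambda$ lies in $\Lambda^M$, $\mathcal S^D(g)$ and $\Lambda^D$, respectively.

**Theorem 3.3.** *Suppose that $\lambda$ is not proportional to $L\mathbf 1=(c_{01},\dots,c_{0N})$. This holds for every $\lambda>0$ if some station is not adjacent to the root.*

*(a) For every droop rule $g$, we have $s^g<s^D$.*

*(b) Let $\Delta<1/2$. There is $\zeta>0$, depending only on the network, $\Delta$ and $\lambda$, such that $s^g\le(1-\zeta\gamma)s^D$ whenever all $g_j$ are concave with $g_j(\Delta)=\gamma\le1$.*

In part (b) we have $\beta=\gamma\max_jG_{jj}$. For such rules and $\Delta<1/4$, the relative loss is therefore exactly of order $\beta$ as $\gamma\to0$.

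### 3.3 Comparison of stability regions

**Theorem 3.4.** *Under the Distflow model, the max-flow protocol is stable if and only if $\lambda\in\Lambda^M$.*

Under the hypothesis of Theorem 3.3, we obtain
$$s^M\le s^g<s^D\le\frac{s^M}{1-\Delta}.$$
Every droop rule is thus at least as stable as max-flow. For exponential demands, proportional fairness has the strictly larger threshold $s^D$, by Remark 2.1.

We finally return to the line of [6], with resistance $r$ on each edge and equal arrival rates. That paper normalizes the lowest voltage to 1, so its rates must be multiplied by $v^2$ in our units. By [6, Theorem 3.2 and Section 5.4], the Distflow capacity $\lambda_N^D$ per station satisfies
$$N^2\lambda_N^D\to\lambda_c^D:=\frac{\pi v^2}{2r}\operatorname{erfi}^2\!\Big(\sqrt{\ln(1/v)}\Big).$$

**Corollary 3.1.** *On this line, the critical rate of max-flow under Distflow is $2\Delta v/(rN(N+1))$. Suppose that all stations use the droop curve $g^{(N)}$, and let $\lambda_N^g$ be the resulting critical rate under Distflow.*

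*(a) If $Ng^{(N)}(\Delta)\to0$, then $N^2\lambda_N^g\to\lambda_c^D$.*

*(b) If $g^{(N)}$ does not depend on $N$, then $N^2\lambda_N^g\to\lambda_c^M:=2\Delta v/r$.*

The linearized model gives $\lambda_c^L=(1-v^2)/r$ in both cases. Table 1 compares the three constants.

| $\Delta$ | $\lambda_c^D/\lambda_c^L$, from [6] | $\lambda_c^M/\lambda_c^L$ |
|---|---|---|
| 0.01 | 0.9966 | 0.9950 |
| 0.05 | 0.9828 | 0.9744 |
| 0.1 | 0.9647 | 0.9474 |
| 0.2 | 0.9248 | 0.8889 |

*Table 1: Critical rates on a long line, relative to the linearized model.*

Our results concern stability and voltages, not the fairness of charging times. We do not treat Distflow with reactance, and we do not know whether a uniform bound linear in $\beta$ holds for $\Delta\ge1/4$.

## 4 Proof of Theorem 3.1

We write both models in one form and show that the dynamics are monotone. This reduces stability to a condition on mean voltages.

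### 4.1 A common framework

Fix $\delta>0$ and continuous nondecreasing functions $f_j,\omega_j$ on $[0,\delta]$. Assume that $\omega_j>0$, that $f_j(0)=0$, and that $f_j>0$ elsewhere. Extend $f_j$ by constants outside $[0,\delta]$. In state $x\in\mathbb Z_+^N$, the *headroom* $h=h(x)$ solves
$$\delta\mathbf 1-h=GI,\qquad I_j=x_jf_j(h_j). \tag{4.1}$$
Each EV at $j$ is served at rate $\mu_j(h_j):=\omega_j(h_j)f_j(h_j)$. The two models are special cases.

- **Distflow:** $h=V-v\mathbf 1$, $\delta=\Delta$, $f_j=g_j$ and $\omega_j(h_j)=v+h_j$. Here $I$ is the current.
- **Linearized Distflow:** $h=(V^2-v^2\mathbf 1)/2$, $\delta=(1-v^2)/2$, $f_j(h_j)=V_jg_j(V_j-v)$ and $\omega_j=1$. Here $I$ is the power.

**Lemma 4.1.** *Equation (4.1) has a unique solution. It lies in $(0,\delta]^N$ and is nonincreasing in $x$.*

*Proof.* Put $u=\delta\mathbf 1-h$. Then (4.1) is the critical point equation of the strictly convex, coercive function
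$$\tfrac12u^\top Lu+\sum_jx_j\int_0^{\delta-u_j}f_j(s)\,ds .$$
This gives existence and uniqueness. Also $u=GI\ge0$.

Suppose that $u$ attains its maximum at $j$ and that $u_j\ge\delta$. Then $(Lu)_j=I_j=0$, so all neighbours of $j$ have the same value. Repeating this argument we reach the root, where $u_0=0$, a contradiction. Hence $h>0$.

Finally let $x\le x'$ and $w=h(x')-h(x)$. Wherever $w_j>0$,
$$(Lw)_j=x_jf_j(h_j(x))-x_j'f_j(h_j(x'))\le0 .$$
By (2.1), $Lw^+\le0$. Applying $G$ gives $w^+=0$. ∎

A *permanent* EV is present at all times and draws like any other EV at its station. The remaining EVs are called *ordinary*. The next lemma holds pathwise, for any input with finitely many arrivals in bounded intervals.

**Lemma 4.2.** *Suppose that a second input is obtained from a first by adding EVs, increasing demands, or making EVs permanent. Then every EV present at time $t$ in the first system is present at time $t$ in the second. In particular, the headroom in the second system is never larger.*

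*Proof.* Otherwise there is a first time $t$ at which some EV leaves the second system while remaining in the first. Before $t$, the state of the first system was at most that of the second, so this EV was served at least as fast in the first. Its demand there is no larger. Hence it has left the first system by time $t$, a contradiction. ∎

### 4.2 A stability criterion

Consider the Poisson input together with $y_j$ permanent EVs at each station $j$. Let $X$ count the ordinary EVs only. Their total service rate at $j$ is
$$\sigma_j=X_j\mu_j(h_j)=\omega_j(h_j)\big[(L(\delta\mathbf 1-h))_j-y_jf_j(h_j)\big].$$
The last expression is a continuous function of $h$, and we use it to define $\sigma_j$ on $[0,\delta]^N$.

**Lemma 4.3.** *The headroom converges in distribution as $t\to\infty$. Write $\mathbb E_y$ for expectation under the limit law.*

*(a) We have $\mathbb E_y\sigma_j\le\lambda_j$, with equality if $\mathbb E_yh_j>0$.*

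*(b) The system with $y=0$ is stable if and only if $\mathbb E_0h_j>0$ for all $j$.*

*Proof.* We use the construction of Loynes [15]. Extend the Poisson input to all real times, and start the system at time $-t$ without ordinary EVs. Its state at time $0$ has the law of $X(t)$.

Increasing $t$ adds EVs. By Lemma 4.2, the headroom at each fixed time $s$ decreases to a limit $h^\infty(s)$. This proves the convergence. The process $h^\infty$ is a shift-covariant function of the Poisson input, so it is stationary and ergodic.

The mean service given to ordinary EVs at $j$ during $[0,t]$ is at most $\lambda_jt$. Hence $\mathbb E_y\sigma_j\le\lambda_j$.

Suppose that $\mathbb E_yh_j>0$, so that $\bar\mu:=\mathbb E_y\mu_j(h_j)>0$. Consider an EV that arrives at $j$ at time $-a$ with demand $b$. It can be present at time $0$, for some starting time, only if
$$b>\int_{-a}^0\mu_j(h_j^\infty(s))\,ds .$$
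By the ergodic theorem, the integral exceeds $\bar\mu a/2$ for all large $a$. The expected number of arrivals with $b>\bar\mu a/2$ is $2\lambda_j/\bar\mu$. So almost surely only finitely many EVs can be present at $j$ at time $0$.

It follows that both $X_j(t)$ and the residual demand $W_j(t)$ of the ordinary EVs are tight. Now $W_j(t)/t$ is bounded by the arrived demand divided by $t$, which converges in $L^1$. Hence $\mathbb EW_j(t)/t\to0$, and $\mathbb E_y\sigma_j=\lambda_j$. This proves (a) and one direction of (b).

Conversely, if the system is stable, some finite set of states has probability at least $1/2$ at all times. The headroom is bounded away from zero on that set, so $\mathbb E_0h>0$. ∎

### 4.3 Conclusion

Under the linearized model with $y=0$, we have $\mathbb E_0h=\delta\mathbf 1-G\,\mathbb E_0\sigma$. If $\lambda\in\Lambda^L$, this is at least $\delta\mathbf 1-G\lambda>0$, so the system is stable. If the system is stable, then $\mathbb E_0h>0$ and $\mathbb E_0\sigma=\lambda$, so $G\lambda<\delta\mathbf 1$. ∎

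## 5 Proof of Theorem 3.2

Under Distflow the voltages are linear in the currents, whereas the demands are energies. Energy taken at a low voltage needs more current. We must therefore control the voltage at which the EVs take their energy.

### 5.1 Proof of part (a)

If $\lambda\in\Lambda^D$, then $G\lambda\le G(\lambda/V^\lambda)<\Delta\mathbf 1$, so $v\lambda\in\Lambda^M$.

If $\lambda\in\Lambda^M$, then $\mathbb E_0I=\mathbb E_0[\sigma/V]\le\lambda/v$. Hence $\mathbb E_0h\ge\Delta\mathbf 1-G\lambda/v>0$, and the system is stable.

If the system is stable, then $\mathbb E_0P(V)=\lambda$ and $\hat V\ge\mathbb E_0V>v\mathbf 1$. By (2.2) and Lemma 2.1(a), $\lambda\in\Lambda^D$. ∎

### 5.2 The voltage at which energy is delivered

**Lemma 5.1.** *In the framework of Section 4.1, let $\varphi:[0,\delta]\to[0,\infty)$ be continuous and nonincreasing. Then, for all $y$ and $j$,*
$$\mathbb E_y[\sigma_j\varphi(h_j)]\le\lambda_j\,\mathbb E_{y+e_j}[\varphi(h_j)].$$

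*Proof.* Fix a horizon $T$ and a level $\eta\in(0,\delta]$, and put $\mu=\mu_j(\eta)>0$. Call service at $j$ *low* if it is delivered during $[0,T]$ while $h_j<\eta$.

Run the systems with permanent EVs $y$ and $y+e_j$ on the same Poisson input. Let $\mathcal T$ be the set of times in $[0,T]$ at which $h_j<\eta$ in the system with $y+e_j$.

Now add to the system with $y$ a tagged EV at $j$, with arrival time $a\in[0,T]$ and demand $b$. Making this EV permanent gives the system with $y+e_j$. By Lemma 4.2:

- the tagged EV receives low service only at times in $\mathcal T$, and at rate at most $\mu$;
- while it is present at times in $[0,T]\setminus\mathcal T$, it is served at rate at least $\mu$, and this service is not low.

Let $J=[a,a+b/\mu]$. We claim that the low service $\ell(a,b)$ of the tagged EV satisfies
$$\ell(a,b)\le\mu\,|\mathcal T\cap J|. \tag{5.1}$$
If the EV leaves by the end of $J$, or if $T\in J$, then all its low service takes place during $J$, and (5.1) follows. Otherwise it is present throughout $J\subset[0,T]$. It then receives at least
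$$\mu|J\setminus\mathcal T|=b-\mu|\mathcal T\cap J|$$
units of service that is not low. Its total service is at most $b$, so (5.1) holds again.

The set $\mathcal T$ does not depend on $(a,b)$. Integrating (5.1) over $a$ therefore gives
$$\int_0^T\ell(a,b)\,da\le b\,|\mathcal T| .$$

The Mecke formula [13, Theorem 4.1] states that, for a Poisson process $\Pi$ with intensity $\nu$ and a measurable $F\ge0$,
$$\mathbb E\sum_{z\in\Pi}F(z,\Pi)=\int\mathbb EF(z,\Pi\cup\{z\})\,\nu(dz).$$
Take for $F$ the low service received by EV $z$. The demands have mean 1, so in the system with $y$ we obtain
$$\mathbb E\int_0^T\sigma_j(t)\,1\{h_j(t)<\eta\}\,dt\le\lambda_j\,\mathbb E|\mathcal T|. \tag{5.2}$$

Finally, write $\varphi(h_j)=\varphi(\delta)+\int_{(0,\delta]}1\{h_j<\eta\}\,(-d\varphi(\eta))$. Integrate (5.2) against $-d\varphi$, and use $\mathbb E\int_0^T\sigma_j\,dt\le\lambda_jT$ for the constant term. Dividing by $T$ and letting $T\to\infty$ proves the lemma. ∎

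### 5.3 The mean deficit controls the fluctuations

For the rest of this section, fix $\lambda\in\Lambda^D$ and put
$$V^*=V^\lambda,\qquad\rho=\lambda/V^*,\qquad d=V^*-V .$$
Then $G\rho=\mathbf 1-V^*<\Delta\mathbf 1$ and $d=G(I-\rho)$. We do not assume that any of the systems below is stable.

**Lemma 5.2.** *For all $y$ and $j$, we have $\mathbb E_yd_j^2\le2V_j^*\,\mathbb E_yd_j$. In particular, $\mathbb E_yd_j\ge0$.*

*Proof.* Let $\hat V_j=(\mathbb E_yV_j^2)^{1/2}$ and $w=\hat V-V^*$. Suppose that $w_j>0$. Then $\hat V_j>v$, so $\mathbb E_yh_j>0$. By (2.2) and Lemma 4.3(a),
$$P_j(\hat V)\ge\mathbb E_yP_j(V)\ge\mathbb E_y\sigma_j=\lambda_j .$$
Consequently,
$$(Lw)_j=\frac{\lambda_j}{V_j^*}-\frac{P_j(\hat V)}{\hat V_j}\le\frac{\rho_jw_j}{\hat V_j}\le\frac{\rho_jw_j}{v}.$$
By (2.1), $Lw^+\le\rho w^+/v$. Applying $G$ gives $w^+\le(\max_jw_j^+)\,G\rho/v$. Since $G\rho<\Delta\mathbf 1\le v\mathbf 1$, we conclude that $w^+=0$.

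Thus $\mathbb E_y(V_j^*-d_j)^2\le(V_j^*)^2$, which is the claim. ∎

### 5.4 Proof of part (b)

The current at $j$ is $I_j=\sigma_j/V_j+y_jg_j(h_j)$. Apply Lemma 5.1 with $\varphi(h_j)=1/V_j$. We have $\lambda_j/V_j-\rho_j=\rho_jd_j/V_j$ and $G_{ij}g_j(h_j)\le\beta$. Therefore
$$\mathbb E_yd_i\le\sum_jG_{ij}\rho_j\,\mathbb E_{y+e_j}\Big[\frac{d_j}{V_j}\Big]+|y|\beta. \tag{5.3}$$

Next, $d_j/V_j=d_j/V_j^*+d_j^2/(V_jV_j^*)$. By Lemma 5.2, for every $y$,
$$\mathbb E_y\Big[\frac{d_j}{V_j}\Big]\le\Big(\frac1{V_j^*}+\frac2v\Big)\mathbb E_yd_j\le\frac3v\,\mathbb E_yd_j. \tag{5.4}$$

Let $M_n=\max_{|y|=n}\max_i\mathbb E_yd_i$, which lies in $[0,\Delta]$. Let $\theta=3\Delta/v$, which is less than 1 because $\Delta<1/4$. Combining (5.3), (5.4) and $G\rho<\Delta\mathbf 1$ yields
$$M_n\le\theta M_{n+1}+n\beta .$$
The sequence $(M_n)$ is bounded, so iteration gives
$$M_0\le\beta\sum_{n\ge0}n\theta^n=\frac{\beta\theta}{(1-\theta)^2}=K_\Delta\Delta\beta .$$
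Together with Lemma 5.2, this proves the two voltage estimates.

Now let $\varepsilon=K_\Delta\beta<1$ and $\lambda\in(1-\varepsilon)\Lambda^D$. Lemma 2.1(b) gives $V_j^*-v>\varepsilon\Delta$. Hence, for all $j$,
$$\mathbb E_0h_j=V_j^*-v-\mathbb E_0d_j>\varepsilon\Delta-M_0\ge0 ,$$
and the system is stable by Lemma 4.3(b). ∎

Part (c) uses a different recursion and is proved in Appendix B.

## 6 Proof of Theorem 3.3

Stability close to capacity forces the voltages to be nearly constant. We show that Poisson arrivals make this impossible.

In this section, $\zeta_1,\zeta_2,\dots$ are positive constants depending only on the network, $\Delta$ and $\lambda$. Let $s\lambda$ be stable. Since $s^g\ge s^M$, we may assume that $s\ge s^M/2$. Let $X$ be the limiting state at time $0$ in the Loynes construction. It is almost surely finite, and its voltages satisfy $\mathbb EP(V)=s\lambda$.

### 6.1 Two estimates

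The vector $P(v\mathbf 1)=v\Delta L\mathbf 1$ is at positive distance from the line $\mathbb R\lambda$, and $P$ is Lipschitz on $[v,1]^N$. Hence there is a station $j$ with
$$\mathbb Eh_j\ge\zeta_1. \tag{6.1}$$

Let $m=\min_iV_i^{s\lambda}-v$, which is positive by Theorem 3.2(a). By Lemma 2.1(c),
$$s^D/s\ge1+m(1-2\Delta+m)/\Delta. \tag{6.2}$$
Apply Lemma 2.1(a) at a station attaining the minimum, with $\hat V$ as in (2.2). All entries of $G$ are positive, so $\kappa_{ik}\le\zeta_2m$ on every edge $ik$. The triangle inequality in $L^2$ along a path from the root bounds $\mathbb E(V_i/\hat V_i-1)^2$ by a constant times $m$. Thus
$$\operatorname{Var}V_i\le\zeta_3m\quad\text{for all }i. \tag{6.3}$$

Let $Z$ count the EVs that arrived at $j$ at some time $-a<0$ with demand $b>ag_j(\Delta)$. No EV at $j$ is served faster than $g_j(\Delta)$, so all of them are present at time $0$. Hence $X_j\ge Z$, and $Z$ is Poisson with mean $s\lambda_j/g_j(\Delta)$.

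### 6.2 Proof of part (a)

Suppose that there are stable values of $s$ tending to $s^D$. Then $m\to0$ by (6.2). Pass to a subsequence along which $j$ is fixed and $\mathbb EV$ converges.

By (6.3), $V$ converges in probability to a constant vector. By (6.1), the limit of $h_j$ is positive. Therefore
$$X_j=(L(\mathbf 1-V))_j/g_j(h_j)$$
converges in probability to a finite constant. This contradicts $X_j\ge Z$, since the mean of the Poisson variable $Z$ is bounded away from zero. ∎

### 6.3 Proof of part (b)

We first bound the effect of one more EV. Fix a state $x$, and put $h=h(x)$ and $w=h(x)-h(x+e_j)\ge0$. Concavity gives $g_j(h_j-w_j)\ge(1-w_j/h_j)g_j(h_j)$. Hence
$$L_{jj}w_j\ge(Lw)_j=(x_j+1)g_j(h_j-w_j)-x_jg_j(h_j)\ge g_j(h_j)-\frac{w_j}{h_j}\big(I_j+g_j(h_j)\big).$$
We also have $I_j\le L_{jj}(\Delta-h_j)$ and $\gamma h_j/\Delta\le g_j(h_j)\le1$. It follows that
$$h_j(x)-h_j(x+e_j)\ge\frac{\gamma\,h_j(x)^2}{\Delta(L_{jj}\Delta+1)}. \tag{6.4}$$

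By Lemma 4.2, adding an EV of the kind counted by $Z$ increases the state at time $0$ to at least $X+e_j$. The Mecke formula therefore gives $\mathbb E[Zh_j(X)]\le\mathbb EZ\;\mathbb Eh_j(X+e_j)$. With (6.1) and (6.4), this yields
$$-\operatorname{Cov}(Z,h_j)\ge\zeta_4\gamma\,\mathbb EZ .$$
Since $\operatorname{Var}Z=\mathbb EZ=s\lambda_j/\gamma$, the Cauchy–Schwarz inequality gives
$$\operatorname{Var}V_j\ge\zeta_4^2\gamma^2\,\mathbb EZ\ge\zeta_5\gamma .$$
By (6.3), (6.2) and $\Delta<1/2$, we obtain $s^D/s\ge1+\zeta_6\gamma$. The claim follows with $\zeta=\zeta_6/(1+\zeta_6)$. ∎

## 7 Proofs of Theorem 3.4 and Corollary 3.1

### 7.1 The max-flow allocation

**Lemma 7.1.** *Under Distflow, the max-flow allocation is unique, and it has $V_j=v$ at every occupied station. The headroom $h=V-v\mathbf 1$ and the service rate of each EV are nonincreasing in the state.*

*Proof.* Let $A\ne\emptyset$ be the set of occupied stations. Define $u^A$ by $u^A=\Delta$ on $A$ and $Lu^A=0$ outside $A$. The maximum principle gives $0\le u^A\le\Delta\mathbf 1$. Hence $Lu^A\ge0$, and $V=\mathbf 1-u^A$ is feasible.

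Let $V=\mathbf 1-u$ be any feasible choice, and put $w=u^A-u$. Then $w\ge0$ on $A$ and $Lw=0$ outside $A$, so $w\ge0$ everywhere. The total power is $Q(u)=(\mathbf 1-u)^\top Lu$. Since $Lw$ is supported on $A$,
$$Q(u^A)-Q(u)=(\mathbf 1-2u^A)^\top Lw+w^\top Lw=(1-2\Delta)\sum_jc_{0j}w_j+w^\top Lw .$$
This is positive unless $w=0$, because $\Delta\le1/2$.

By the maximum principle, $u^A$ increases with $A$. For $j\in A$, the power $v\sum_ic_{ij}(\Delta-u_i^A)$ therefore decreases with $A$. It is divided equally among the EVs at $j$, which proves the last assertion. ∎

### 7.2 Proof of Theorem 3.4

By Lemma 7.1, the proof of Lemma 4.2 and the Loynes construction apply to max-flow. All power is drawn at voltage $v$, so in the limit
$$\mathbb Eh=\Delta\mathbf 1-G\,\mathbb Ep/v,\qquad\mathbb Ep\le\lambda. \tag{7.1}$$

Let $\lambda\in\Lambda^M$. Then $\mathbb Eh_j>0$ for every $j$. By ergodicity, there is almost surely a negative time at which $h_j^\infty>0$. At that time station $j$ is empty, whatever the starting time. Only the finitely many later arrivals can be present at $j$ at time $0$. Hence the system is stable.

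Conversely, let the system be stable. The set of EVs present at time $0$ increases as the starting time recedes, and by tightness its limit is finite. So the total residual demand is tight, and $\mathbb Ep=\lambda$ as in Lemma 4.3.

The total power in nonempty states is bounded away from zero. A sufficiently long interval without arrivals therefore empties the system with probability at least $1/2$, wherever the interval starts. Thus $\mathbb P(X(t)=0)$ is bounded away from zero, and $\mathbb Eh>0$. By (7.1), $\lambda\in\Lambda^M$. ∎

### 7.3 Proof of Corollary 3.1

On the line, $G_{ij}=r\min(i,j)$ and $\max_i(G\mathbf 1)_i=rN(N+1)/2$. Theorem 3.4 gives the max-flow rate. Part (a) follows from Theorem 3.2(a) and (c), since $\beta=rNg^{(N)}(\Delta)$.

For part (b), write $g$ for the common curve. Let $\eta_j=h_j(e_j)$ be the headroom of a lone EV at $j$. It solves $\eta_j+rj\,g(\eta_j)=\Delta$, so it does not depend on $N$ and tends to zero as $j\to\infty$.

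Whenever $j$ is occupied, $h_j\le\eta_j$ by Lemma 4.1. Hence $p_j\le(v+\eta_j)I_j$. If the common arrival rate $\lambda$ is stable, then
$$\Delta>\sum_jG_{Nj}\,\mathbb E_0I_j\ge\lambda\sum_{j=1}^N\frac{rj}{v+\eta_j}=\lambda\,\frac{rN^2}{2v}(1+o(1)).$$
Theorem 3.2(a) gives the matching lower bound. ∎

## Appendix A. Proof of Lemma 2.1

(a) The map $\Phi(V)=\mathbf 1-G(\lambda/V)$ preserves order on positive vectors. It satisfies $\Phi(\mathbf 1)\le\mathbf 1$ and $\Phi(\hat V)\ge\hat V$. Its iterates from $\mathbf 1$ therefore decrease to a fixed point $V^\lambda$ that dominates $\hat V$ and every positive fixed point. Since $\hat V\le V^\lambda\le\mathbf 1$,
$$V^\lambda-\hat V=G\big(P(\hat V)/\hat V-\lambda/V^\lambda\big)\ge G(P(\hat V)-\lambda).$$

(b) By (a), $V^{(1-\varepsilon)\lambda}\ge V^\lambda$. Hence
$$\mathbf 1-V^{(1-\varepsilon)\lambda}\le(1-\varepsilon)G(\lambda/V^\lambda)=(1-\varepsilon)(\mathbf 1-V^\lambda).$$

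(c) Let $u=\mathbf 1-V^\lambda$ and $\eta=m/(\Delta-m)$. Then $V'=\mathbf 1-(1+\eta)u$ lies in $[v,1]^N$, and
$$\frac{P_j(V')}{\lambda_j}=1+\eta\,\frac{1-u_j-(1+\eta)u_j}{1-u_j}\ge1+\frac m\Delta(1-2\Delta+m).$$
Now apply (a) and (b) with $\hat V=V'$. ∎

## Appendix B. Proof of Theorem 3.2(c)

Let $\varepsilon=2\beta^{1/4}<1$ and $\lambda\in(1-\varepsilon)\Lambda^D$. We keep the notation $V^*,\rho,d$ of Section 5.3. By Lemma 2.1(b),
$$G\rho<(1-\varepsilon)\Delta\mathbf 1,\qquad V^*-v\mathbf 1>\varepsilon\Delta\mathbf 1. \tag{B.1}$$

### B.1 A linear reference system

Consider the framework of Section 4.1 with $\delta=\Delta$, $f_j=g_j$ and constant $\omega_j=V_j^*$. Mark its quantities with a tilde, and put
$$\tilde d=V^*-v\mathbf 1-\tilde h=G(\tilde I-\rho).$$
Lemma 4.3(a) gives $\mathbb E_y\tilde d_j\le|y|\beta$. In particular $\mathbb E_0\tilde h>0$, so $\mathbb E_0\tilde I=\rho$ and $\mathbb E_0\tilde d=0$.

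The function $\varphi(\tilde h_j)=\Delta-\tilde h_j$ differs from $\tilde d_j$ by a constant. Lemma 5.1 therefore gives
$$\mathbb E_0[\tilde I_j\tilde d_j]\le\rho_j\,\mathbb E_{e_j}\tilde d_j\le\rho_j\beta .$$
By (2.1), $L\,\mathbb E_0\tilde d^{\,2}\le2\,\mathbb E_0[\tilde d(\tilde I-\rho)]\le2\beta\rho$. Applying $G$ gives $\mathbb E_0\tilde d_j^{\,2}\le2\Delta\beta\le\beta$. Since $\tilde d_j$ has mean zero,
$$\mathbb E_0\tilde d_j^{\,+}\le\tfrac12\sqrt\beta. \tag{B.2}$$

### B.2 Comparison with the reference system

The following argument derives an $L^1$ bound from monotonicity and conservation, in the manner of Crandall and Tartar [9].

Fix $y$, a horizon $T$ and a realization of the input. For each EV $z$ that is permanent or arrives by time $T$, let $q_z$ be the integral over $[0,T]$ of its current in the Distflow system with permanent EVs $y$. Put $\tilde q_z=b_z/V_j^*$ if $z$ is an ordinary EV at $j$ with demand $b_z$, and $\tilde q_z=0$ if $z$ is permanent.

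Consider three systems with $\delta=\Delta$, $f_j=g_j$ and $\omega_j=1$. In all three, the permanent EVs are replaced by EVs that arrive at time $0$. Their demands are $q_z$, $\tilde q_z$ and $\max(q_z,\tilde q_z)$, respectively. On $[0,T)$:

- the first reproduces the Distflow headroom $h$;
- the second reproduces the headroom $\tilde h$ of the reference system without permanent EVs;
- the third has headroom $h'\le\min(h,\tilde h)$, by Lemma 4.2.

By time $T$, EV $z$ has drawn at most $(q_z-\tilde q_z)^+$ more in the third system than in the second. Indeed, if it has left the second system, it has drawn $\tilde q_z$ there. If not, it has drawn at least as fast there throughout. Writing $j(z)$ for its station, (4.1) gives
$$\int_0^T(\tilde h_i-h_i)^+dt\le\int_0^T(\tilde h_i-h_i')\,dt\le\sum_zG_{i,j(z)}(q_z-\tilde q_z)^+ .$$

A permanent EV contributes at most $\beta T$ to this sum. An ordinary EV receives at most $b_z$ units of energy, and $1/V_j-1/V_j^*\le d_j^+/(vV_j^*)$. Hence
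$$\int_0^T(\tilde h_i-h_i)^+dt\le|y|\beta T+\sum_j\frac{G_{ij}}{vV_j^*}\int_0^T\sigma_jd_j^+\,dt .$$

We have $d_i^+\le\tilde d_i^{\,+}+(\tilde h_i-h_i)^+$. Take expectations, divide by $T$ and let $T\to\infty$. By (B.2) and Lemma 5.1 with $\varphi=d_j^+$,
$$\mathbb E_yd_i^+\le\tfrac12\sqrt\beta+|y|\beta+\frac1v\sum_jG_{ij}\rho_j\,\mathbb E_{y+e_j}d_j^+. \tag{B.3}$$

### B.3 Conclusion

Let $m_n=\max_{|y|=n}\max_i\mathbb E_yd_i^+\le\Delta$. By (B.1), (B.3) and $\Delta\le v$,
$$m_n\le\tfrac12\sqrt\beta+n\beta+(1-\varepsilon)m_{n+1}.$$
Iterating from $n=1$ and substituting $\beta=\varepsilon^4/16$ gives
$$m_1\le\frac{\sqrt\beta}{2\varepsilon}+\frac\beta{\varepsilon^2}=\frac\varepsilon8+\frac{\varepsilon^2}{16}<\frac\varepsilon4 .$$
Inequality (5.3) holds for every $\Delta\le1/2$. With $y=0$ it yields $\mathbb E_0d_i\le\Delta m_1/v<\varepsilon\Delta$. By (B.1), $\mathbb E_0h>0$, and the system is stable by Lemma 4.3(b). ∎

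## References

[1] O. Ardakanian, C. Rosenberg and S. Keshav. Distributed control of electric vehicle charging. *Proc. ACM e-Energy*, 2013.

[2] A. Aveklouris, M. Vlasiou and B. Zwart. A stochastic resource-sharing network for electric vehicle charging. *IEEE Trans. Control Netw. Syst.* 6, 2019. arXiv:1711.05561.

[3] M. E. Baran and F. F. Wu. Optimal sizing of capacitors placed on a radial distribution system. *IEEE Trans. Power Delivery* 4, 1989.

[4] S. Borst, M. Jonckheere and L. Leskelä. Stability of parallel queueing systems with coupled service rates. *Discrete Event Dyn. Syst.* 18:447–472, 2008. Revised version: arXiv:1001.1560.

[5] R. Carvalho, L. Buzna, R. Gibbens and F. Kelly. Critical behaviour in charging of electric vehicles. *New J. Phys.* 17:095001, 2015.

[6] M. H. M. Christianen, J. Cruise, A. J. E. M. Janssen, S. Shneer, M. Vlasiou and B. Zwart. Comparison of stability regions for a line distribution network with stochastic load demands. *Queueing Systems*, 2023. Numbering refers to arXiv:2201.06405.

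[7] M. H. M. Christianen, S. van Kempen, M. Vlasiou and B. Zwart. Polyhedral restrictions of feasibility regions in optimal power flow for distribution networks. arXiv:2312.04300, 2023.

[8] M. H. M. Christianen, M. Vlasiou and B. Zwart. Simulation study for the comparison of power flow models for a line distribution network with stochastic load demands. arXiv:2212.03636, 2022.

[9] M. G. Crandall and L. Tartar. Some relations between nonexpansive and order preserving mappings. *Proc. Amer. Math. Soc.* 78, 1980.

[10] L. Gan and S. H. Low. Optimal power flow in direct current networks. *IEEE Trans. Power Syst.* 29, 2014.

[11] F. Geth, N. Leemput, J. Van Roy, J. Büscher, R. Ponnette and J. Driesen. Voltage droop charging of electric vehicles in a residential distribution feeder. *Proc. IEEE PES ISGT Europe*, 2012.

[12] L. Jiang and J. Walrand. A distributed CSMA algorithm for throughput and utility maximization in wireless networks. *IEEE/ACM Trans. Netw.* 18, 2010.

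[13] G. Last and M. Penrose. *Lectures on the Poisson Process.* Cambridge University Press, 2017.

[14] Q. Li, R. Negi and M. D. Ilić. A queueing based scheduling approach to plug-in electric vehicle dispatch in distribution systems. arXiv:1203.5449, 2012.

[15] R. M. Loynes. The stability of a queue with non-independent inter-arrival and service times. *Proc. Cambridge Philos. Soc.* 58, 1962.

[16] M. Reiser and S. S. Lavenberg. Mean-value analysis of closed multichain queuing networks. *J. ACM* 27, 1980.

[17] S. Shneer and A. Stolyar. Stability and moment bounds under utility-maximising service allocations: finite and infinite networks. *Adv. Appl. Probab.* 52, 2020.

[18] K. Turitsyn, N. Sinitsyn, S. Backhaus and M. Chertkov. Robust broadcast-communication control of electric vehicle charging. arXiv:1006.0165, 2010.
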